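# A Reiersøl theorem for nonclassical and spatially dependent measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that spatial data can identify a nonlinear regression on a mismeasured scalar covariate even when no neighboring observation is a valid instrument or repeated measurement. The measurement error may be nonclassical, and its dependence across locations is unrestricted. We assume stationary fields, a centered measurement that responds to the true covariate only at its own location, and a disturbance field independent of both. With an additive disturbance and a one-to-one regression function, and under injectivity, relevance and regularity conditions, the neighbors' outcomes identify the model unless the regression signal at two sites is bivariate normal or Kibble gamma. Both exceptions occur, and each leaves at most one scalar undetermined. If the covariate is instead a transformed isotropic Gaussian field with strictly decreasing correlation, in dimension two or more, the outcome may be nonseparable, nonmonotone or discrete. Under a rank condition and mixing of the disturbance at any rate, that model is also identified up to one scalar, and it is point identified when the covariate has an atom.

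**Keywords:** Errors-in-variables, Identification, Operator methods, Spatial statistics.

## 1 Introduction

Many spatial covariates come from remote sensing, from numerical models, or from the judgment of observers who each cover a region. The errors in such data are usually correlated over space, and the researcher seldom knows how far the correlation extends.

Schennach and Starck (2025) propose to correct covariate measurement error using only the spatial structure of the sample. They treat the measurement at a neighboring site as a repeated measurement and apply the results of Hu (2008) and Hu and Schennach (2008). Their central assumption is that, beyond a known distance, two measurements are independent given the true covariate at one of the two sites. Standard spatial error models violate it. If the covariate and the error are independent Gaussian fields, the conditional covariance of the two measurements equals the covariance of their errors. In the exponential and Matérn models, that covariance is positive at every distance.

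This paper shows that spatial data can deliver identification without this exclusion restriction. We do not replace it with a range, a rate of decay or a parametric covariance. The errors may be more persistent than the covariate itself.

Our first result concerns the model $Y=g(X^*)+U$ with a scalar covariate, a one-to-one function $g$ and a disturbance field $U$ that is independent of the covariate and its measurement. The measurement at a site must depend on the true field only through its value at that site. We keep the usual stationarity, centering and injectivity conditions. We add a relevance condition and regularity conditions on $g(X^*)$ and on the characteristic function of $U$. The model is then identified from the neighbors' *outcomes* at a single spacing, unless the values of $g(X^*)$ at the two sites are bivariate normal or follow the bivariate gamma law of Kibble (1941). Even in these two cases, identification from all spacings can fail only if an error field has a covariance that contains a multiple of the signal's. Neither case can be removed from the list.

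The neighbor's outcome is not a valid instrument, because $U$ is spatially correlated. It helps for another reason. At one site, the data cannot tell whether an independent component $W$ belongs to the disturbance or to the signal $G=g(X^*)$. If $W$ is wrongly assigned to the signal, the measurement still reveals something about how $G+W$ splits into its two parts. It then helps predict the neighbor's value of $G+W$, which the model forbids, unless the split does not matter for that prediction. This is a functional equation of Cauchy type, and it must hold in both directions between two sites. The main difficulty is that two observationally equivalent models need not differ by any random variable $W$, so the argument must be made for a generalized function.

Our second result drops additivity, monotonicity and injectivity. It assumes that the covariate is an unknown transformation of an isotropic Gaussian field in dimension two or more, with an unknown, strictly decreasing correlation. It also requires a rank condition and a disturbance that mixes, however slowly. All observationally equivalent models then lie in a one-parameter family, as they do in the linear problem of Frisch (1934). The family is a single point when the covariate has an atom, and in particular when it is discrete.

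The form of our first theorem goes back to Reiersøl (1950), who showed that the linear model with classical error is identified outside a normal family. Schennach and Hu (2013) obtained a nonlinear counterpart, also for classical error. For nonclassical error without side information, Chen, Hu and Lewbel (2009) treat a discrete covariate. Hu, Schennach and Shiu (2022) treat a bounded monotone regression function, and theirs is the closest result to ours. We share their use of an independent disturbance together with injectivity. Once the range of $g$ is unrestricted, however, data from one site no longer identify the model, as we explain in Section 2.

Dependent measurement errors have mostly been studied in linear models (Anderson and Deistler, 1984; Komunjer and Ng, 2014; Qiu, Chen and Chen, 2026). Nonlinear methods rely on Markov restrictions, serially independent errors or valid instruments (Hu and Shum, 2012; Wilhelm, 2015; Evdokimov and Zeleneev, 2024). Our covariance condition for the exceptional cases is modeled on the spectral bounds of Anderson and Deistler. Differences between covariance functions also give identification under spatial confounding (Tang, Li and Li, 2026) and in nonlinear independent component analysis (Hälvä et al., 2023). Those results use linear Gaussian models and injective mixing maps, respectively, whereas we have three unobserved fields and only two observed ones.

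Section 2 treats the additive model and Section 3 treats nonseparable outcomes. Section 4 gives a consistent estimator, and Section 5 concludes. Proofs are in Appendix A.

## 2 Setup and Identification

Locations are points $s\in\mathbb R^d$. The researcher observes the scalar fields $X$ and $Y$, where

$$Y(s)=g(X^*(s))+U(s),\qquad X(s)=X^*(s)+V(s).\tag{1}$$

We call $G(s)=g(X^*(s))$ the *signal*. A *structure* consists of $g$ and the joint law of the fields $(X^*,X,U)$. A feature is *identified* from given observable distributions if it is the same in all structures that satisfy the stated assumptions and generate those distributions. All functions are Borel measurable.

**Assumption 2.1 (Stationarity).** *The field $(X^*,X,U)$ is strictly stationary.*

**Assumption 2.2 (Exogeneity).** *(i) The field $U$ is independent of the pair of fields $(X^*,X)$. (ii) For each $s$, $X(s)$ is independent of the field $X^*$ given $X^*(s)$.*

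Part (ii) concerns one measurement at a time, so it says nothing about how errors at different sites are related. It holds whenever $X(s)=m(X^*(s),\varepsilon(s))$, for any function $m$ and any field $\varepsilon$ independent of $X^*$.

The next two conditions are of the kind used by Schennach and Starck (2025).

**Assumption 2.3 (Centering).** *A known functional $M$, such as the mean, median or mode, maps the conditional law of $X(s)$ given $X^*(s)=x^*$ to $x^*$, for almost every $x^*$.*

**Assumption 2.4 (Injectivity).** *If $E[f(X^*(s))^2]<\infty$ and $E[f(X^*(s))\mid X(s)]=0$, then $f(X^*(s))=0$ almost surely.*

We also need the outcome to respond to the covariate.

**Assumption 2.5 (Outcome variation).** *The function $g$ is one-to-one on a Borel set that carries the law of $X^*(s)$. The signal $G(s)$ has a finite variance and a bounded density $p$, which is positive on an open interval $I$ and zero elsewhere.*

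The interval is unknown and may be unbounded. In model (1) with an independent disturbance, requiring $g$ to be one-to-one amounts to the outcome variation condition of Schennach and Starck.

Call a finite linear combination of the functions $\xi^a(\ln\xi)^b$, with $a,b\in\mathbb R$ and complex coefficients, a *power-log sum*.

**Assumption 2.6 (Regular disturbance).** *(i) $U(s)$ has mean zero and a finite variance. (ii) For every $t$, the characteristic function of $(U(s),U(s+t))$ has no real zero. (iii) The characteristic function $\phi_U$ of $U(s)$ satisfies $\phi_U(\xi)=\exp(\ell(\xi)+o(1))$ as $\xi\to+\infty$, for some unknown power-log sum $\ell$.*

Part (iii) is a version of the ordinary smooth and supersmooth conditions of deconvolution (Fan, 1991) that also rules out oscillation at infinity. It holds for normal, Laplace, logistic, Student and gamma laws, and it is preserved by convolution. It restricts only the tail of $\phi_U$. No mixing condition is imposed on $U$.

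Let $\rho(t)$ be the correlation between $G(s)$ and $G(s+t)$.

**Assumption 2.7 (Relevance).** *For a given spacing $\Delta s$, $0<|\rho(\Delta s)|<1$.*

Neighbors are indispensable under these assumptions. Suppose that $g$ is increasing, $M$ is the mean, and $U(s)$ has an independent normal component $W$. Treat $G(s)+W$ as the signal and $E[X(s)\mid G(s)+W]$ as the covariate. The new covariate is strictly increasing in the new signal, since the normal location family has a monotone likelihood ratio. Injectivity is preserved, since that family is complete. The law of $(Y(s),X(s))$ is unchanged, whatever the law of $X^*$.

Spatial data remove this ambiguity outside two families.

**Definition 2.1.** *A pair of random variables is* exceptional *if it is bivariate normal, or if it is distributed as $(\mu+\sigma\Gamma_0,\mu+\sigma\Gamma_1)$ with $\sigma\ne0$, where $(\Gamma_0,\Gamma_1)$ has the Kibble gamma law*

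$$E\,e^{-z_0\Gamma_0-z_1\Gamma_1}=\big(1+z_0+z_1+(1-\rho)z_0z_1\big)^{-q},\qquad q>0,\quad 0<\rho<1.$$

**Theorem 2.1 (Identification).** *Let Assumptions 2.1 to 2.7 hold. If $(G(s),G(s+\Delta s))$ is not exceptional, then the joint law of $(Y(s),X(s),X^*(s))$, and hence $g$ almost everywhere, is identified from the laws of the two triples*

$$\big(Y(s),\,X(s),\,Y(s\pm\Delta s)\big).$$

*If the pair is exceptional, the same is true once $\operatorname{Var}U(s)$ is known.*

In particular, it is enough that $g(X^*(s))$ be neither normal nor an affine function of a gamma variable. The theorem never uses two measurements jointly, which is why their dependence does not matter.

The roles of the two equations can be exchanged. With classical measurement error, the outcome may then be heteroskedastic or nonseparable.

**Corollary 2.1 (Classical error).** *Suppose that $(X^*,X,Y)$ is strictly stationary, and that the field $V=X-X^*$ is independent of $(X^*,Y)$ and satisfies Assumption 2.6. Let Assumptions 2.2(ii) and 2.4 hold with $Y$ in place of $X$, and Assumptions 2.5 and 2.7 with $G=X^*$. If $(X^*(s),X^*(s+\Delta s))$ is not exceptional, the law of $(Y(s),X(s),X^*(s))$ is identified from the laws of $(Y(s),X(s),X(s\pm\Delta s))$.*

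We now turn to the exceptional cases.

**Definition 2.2.** *A stationary field with covariance function $C$* mimics *a correlation function $\rho$ if $C-\epsilon\rho$ is positive semidefinite for some $\epsilon>0$.*

When spectral densities exist, this says that the ratio of the field's spectral density to that of $\rho$ is bounded away from zero. A field fails to mimic $\rho$ as soon as that ratio has essential infimum zero, and the researcher need not know at which frequencies this happens.

For square integrable $a(X(s))$, let

$$V_a(s)=a(X(s))-E[a(X(s))\mid X^*(s)].$$

With mean centering and $a(x)=x$, this is the measurement error $V$.

**Theorem 2.2 (Exceptional cases).** *Let Assumptions 2.1 to 2.7 hold.*

*(i) Suppose that $U$ does not mimic $\rho$, and that $V_a$ does not mimic $\rho$ for some $a$ with $\operatorname{Cov}(a(X(s)),G(s))\ne0$. Then the law of $(Y(s),X(s),X^*(s))$ is identified from the law of the field $(X,Y)$, even if the signal is exceptional.*

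*(ii) Suppose that $g$ is increasing, $E|X(s)|<\infty$ and $M$ is the mean. Let $U$ be distributed as $W+\tilde U$, for independent stationary fields $W$ and $\tilde U$, where $\tilde U$ satisfies Assumption 2.6. Suppose that either*

- *$G$ is Gaussian and $W$ is a centered Gaussian field with covariance $\epsilon\rho$, $\epsilon>0$; or*
- *$G$ is the sum of the squares of $k\ge2$ independent copies of a centered stationary Gaussian field, and $W$ is distributed as $G-E\,G(s)$.*

*Then the law of $(Y(s),X(s),X^*(s))$ is not identified from the law of the field $(X,Y)$.*

The hypothesis in (i) is imposed on the true structure only. Part (ii) shows that both families in Definition 2.1 are needed. It also shows that the condition on $U$ in (i) is necessary when $G$ and $U$ are Gaussian, $g$ is increasing and $M$ is the mean.

Our assumptions and those of Schennach and Starck are not nested. They allow multivariate or discrete covariates and disturbances that depend on $X^*$, and they have no counterpart of Assumption 2.6. We dispense with their restriction on the spatial dependence of the measurement error.

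## 3 Nonseparable Outcomes

We now let

$$Y(s)=g(X^*(s),U(s)),\tag{2}$$

where $g$ is arbitrary and $U(s)$ may have any dimension. This covers binary outcomes and nonmonotone regressions. In exchange, we restrict the spatial law of the covariate.

**Assumption 3.1 (Transformed Gaussian covariate).** *The dimension is $d\ge2$, and $X^*(s)=\tau(Z(s))$ for an unknown function $\tau$. The field $Z$ is Gaussian with mean zero, unit variance and correlation $r(\|t\|)$, where $r$ is unknown, continuous and strictly decreasing to zero.*

The marginal law of $X^*$ is free. A step function $\tau$ gives an ordered categorical covariate.

**Assumption 3.2 (Errors).** *(i) The field $(Z,X,U)$ is strictly stationary, $U$ is independent of $(Z,X)$, and each $X(s)$ is independent of the field $Z$ given $X^*(s)$. (ii) Assumption 2.3 holds. (iii) For all measurable $A,B$, $P(U(0)\in A,U(t)\in B)\to P(U(0)\in A)P(U(0)\in B)$ as $\|t\|\to\infty$.*

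The convergence in (iii) may be arbitrarily slower than the decay of $r$. The dependence among the measurement errors remains unrestricted.

Let $H_n$ be the Hermite polynomials, normalized so that $E[H_n(Z(s))^2]=n!$ and $H_1(z)=z$.

**Assumption 3.3 (Rank).** *(i) For each $n\ge1$, $E[H_n(Z(s))\mid Y(s)]$ is not almost surely zero. (ii) For each $n\ge2$, $E[H_n(Z(s))\mid X(s)]$ and $E[Z(s)\mid X(s)]$ are linearly independent.*

Part (ii) follows from Assumption 2.4 when $\tau$ is one-to-one. It also holds for almost every choice of thresholds when there are three or more ordered categories and the misclassification matrix is invertible. Part (i) holds in the probit model $Y=1\{\theta_1+\theta_2Z+U>0\}$, $\theta_2\neq0$, unless $\theta_1/(1+\theta_2^2)^{1/2}$ is a zero of a Hermite polynomial.

The measurement and the outcome are described by the operators

$$Ka(z)=E[a(X(s))\mid Z(s)=z],\qquad Qb(z)=E[b(Y(s))\mid Z(s)=z].$$

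For $0<c\le1$, let $T_cf(z)=E\,f(cz+\sqrt{1-c^2}\,N)$ with $N$ standard normal, so that $T_cH_n=c^nH_n$.

**Theorem 3.1 (Identification up to one scalar).** *Let two structures, the second marked by tildes, satisfy (2) and Assumptions 3.1 to 3.3 and generate the same law of the field $(X,Y)$. Then $\tilde r=r$. After changing the sign of $\tilde Z$ and exchanging the structures if necessary, there is $c\in(0,1]$ with*

$$\tilde K=T_cK,\qquad Q=T_c\tilde Q.\tag{3}$$

*If $c=1$, the two structures have the same law of $(Y(s),X(s),X^*(s))$. Each of the following conditions implies $c=1$.*

*(i) $M$ is the mean, $X(s)$ has a finite variance, and the structures have the same $\operatorname{Var}X^*(s)$.*

*(ii) In at least one of the structures, the law of $X^*(s)$ has an atom.*

*(iii) In at least one of the structures, there are square integrable $a(X(s))$ and $b(Y(s))$, both correlated with $Z(s)$, such that neither $a(X)-Ka(Z)$ nor $b(Y)-Qb(Z)$ mimics $r(\|\cdot\|)$.*

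By (i), a sensitivity analysis for the whole nonparametric model needs to vary only the reliability ratio $\operatorname{Var}X^*(s)/\operatorname{Var}X(s)$. By (ii), none is needed for a discrete or censored covariate.

The scalar cannot always be determined. Suppose that $X^*=Z$ and that the error is classical, with an independent Gaussian component $W$ whose covariance is proportional to $r$. Then $Z+W$ also qualifies as the true covariate, because the field $Z-E[Z\mid Z+W]$ is independent of it and can be appended to $U$.

## 4 Estimator

We return to the model of Section 2 and observe $(X_i,Y_i)=(X(S_i),Y(S_i))$ at nonrandom, possibly irregular locations $S_1,\dots,S_n$. As in Schennach and Starck (2025), we smooth over the spacing. Let $\mathcal P_n$ be the set of pairs $(i,j)$ with $\|S_j-S_i-\Delta s\|\le h_n$. Let $\hat\phi$ be the empirical characteristic function of $(X_i,Y_i,X_j,Y_j)$ over $\mathcal P_n$.

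Let $\theta\in\Theta$ index structures, and let $\phi_\theta$ be the implied characteristic function at the exact spacing $\Delta s$. The estimator is

$$\hat\theta\in\arg\min_{\theta\in\Theta_n}\|\hat\phi-\phi_\theta\|,$$

where the norm is that of $L^2$ with a standard normal weight on $\mathbb R^4$. The sets $\Theta_n$ are finite and increasing, with a dense union in $\Theta$. The target $\pi(\theta)$ is a feature of the law of $(Y(s),X(s),X^*(s))$ with values in a metric space, such as the function $g$.

**Assumption 4.1 (Sampling).** *(i) $h_n\to0$ and $\mathcal P_n$ is eventually nonempty. For each $R$, the probability that two independent uniform draws from $\mathcal P_n$ have first sites within distance $R$ tends to zero. (ii) The law of $(X(s),Y(s),X(s+t),Y(s+t))$ is weakly continuous at $t=\Delta s$. (iii) The strong mixing coefficient of $(X,Y)$ between two-point sets tends to zero, uniformly, as their distance grows.*

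**Assumption 4.2 (Parameter space).** *$\Theta$ is a compact metric space of structures satisfying Assumptions 2.1 to 2.7, and it contains the true structure $\theta_0$. The maps $\theta\mapsto\phi_\theta$ and $\theta\mapsto\pi(\theta)$ are continuous.*

Mixing is needed here only to learn the observable law from one realization.

**Theorem 4.1 (Consistency).** *Under Assumptions 4.1 and 4.2, if the true pair $(G(s),G(s+\Delta s))$ is not exceptional, then $\pi(\hat\theta)\to\pi(\theta_0)$ in probability.*

## 5 Conclusion

Spatial data can correct nonclassical measurement error without any neighbor being a valid repeated measurement. In the additive model of Section 2, identification can fail only for normal and gamma signals, and only when an error field mimics the signal's correlation. In the transformed Gaussian model of Section 3, at most one scalar is left undetermined.

We have not treated multivariate covariates, convergence rates or inference. The case in which neither equation is additive and the covariate is not a transformed Gaussian field also remains open.

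## A Proofs

A tilde marks a second structure that generates the same observable distributions. We say that $G_1$ is *affine given* $G_0$ if there are $\eta_0>0$ and continuous complex functions $\alpha,\beta$, vanishing at zero, such that for almost every value $y$ of $G_0$,

$$E[e^{i\eta G_1}\mid G_0=y]=\exp\big(\alpha(\eta)+\beta(\eta)y\big)\quad\text{for all }|\eta|<\eta_0.\tag{4}$$

### Proof of Theorem 2.1

Subscripts $0$ and $1$ refer to the sites $s$ and $s+t$, where $t$ is either of $\pm\Delta s$. Write $\mathcal Fh(\xi)=\int e^{i\xi y}h(y)\,dy$.

A nonzero real power-log sum is asymptotic to its dominant term. It therefore has a limit in $[-\infty,\infty]$ and eventually has a constant sign. Its derivative is again a power-log sum.

Let $\psi=\phi_U/\phi_{\tilde U}$. This function is continuous and has no zero, $|\psi|$ is even, and $|\psi|$ has a limit in $[0,\infty]$ at infinity. Hence $\psi$ or $1/\psi$ is bounded. Our conclusion will be symmetric in the two structures, so we label them such that $\psi$ is bounded.

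The operator $L=\mathcal F^{-1}\psi\mathcal F$ is then bounded on $L^2(\mathbb R)$. On test functions it is convolution with the tempered distribution $w=\mathcal F^{-1}\psi$. Let $\Sigma$ be the support of $w$, which is closed and nonempty.

*Step 1: An operator identity.* For bounded $a$, let $h_a(y)=p(y)E[a(X_0)\mid G_0=y]$, which belongs to $L^1\cap L^2$. Using regular conditional distributions, let $\chi_\eta(y)=E[e^{i\eta G_1}\mid G_0=y]$ on $I$. Define $\tilde h_a$ and $\tilde\chi_\eta$ likewise, and set $\tilde\chi_\eta=1$ outside $\tilde I$.

Since $g$ is one-to-one, conditioning on $G_0$ is the same as conditioning on $X_0^*$. Assumption 2.2 therefore gives

$$E\big[a(X_0)e^{i\xi Y_0+i\eta Y_1}\big]=E\big[e^{i\xi U_0+i\eta U_1}\big]\,\mathcal F(\chi_\eta h_a)(\xi).$$

The left side is the same in both structures. Thus $\mathcal F(\tilde\chi_\eta\tilde h_a)=\psi_\eta\,\mathcal F(\chi_\eta h_a)$, where $\psi_\eta(\xi)$ is the ratio of the joint characteristic functions of the disturbances. This ratio is continuous by Assumption 2.6(ii). Taking $\eta=0$ gives

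$$\tilde h_a=Lh_a,\qquad\text{and in particular}\qquad\tilde p=Lp.\tag{5}$$

The functions $h_a$ form a dense subspace of $L^2(I)$. Indeed, let $f\in L^2(I)$ be orthogonal to all of them. Then $f(G_0)$ is square integrable because $p$ is bounded, and $E[f(G_0)\mid X_0]=0$. Assumption 2.4 gives $f=0$. It follows that

$$\mathcal F(\tilde\chi_\eta\,Lh)=\psi_\eta\,\mathcal F(\chi_\eta h)\qquad\text{for all }h\in L^2(I),\tag{6}$$

since both sides are continuous maps from $L^2(I)$ to $L^2_{\rm loc}(\mathbb R)$.

*Step 2: A functional equation.* Fix $\eta$. For $k\in C_c^\infty(I)$, let

$$A_k(v)=\int\chi_\eta(y+v)k(y)\,dy,\qquad B_k(u)=\int\tilde\chi_\eta(y+u)k(y)\,dy.$$

The function $A_k$ is smooth near zero. The function $B_k$ is smooth on $\mathbb R$, and it and all its derivatives are bounded.

Let $\delta_\epsilon$ be a smooth probability density supported in $(-\epsilon,\epsilon)$, with $\epsilon$ small. Apply (6) to $h=\delta_\epsilon(\cdot-y)$ for $y$ in the support of $k$. Since $L$ commutes with translations, cancelling the factor $e^{i\xi y}$ gives

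$$\mathcal F\big(\tilde\chi_\eta(\cdot+y)\,L\delta_\epsilon\big)=\psi_\eta\,\mathcal F\big(\chi_\eta(\cdot+y)\,\delta_\epsilon\big).$$

Integrating against $k(y)\,dy$ yields $\mathcal F(B_k\,L\delta_\epsilon)=\psi_\eta\,\mathcal F(A_k\delta_\epsilon)$. As $\epsilon\to0$, $L\delta_\epsilon\to w$ as tempered distributions, and $\mathcal F(A_k\delta_\epsilon)\to A_k(0)$ locally uniformly. Hence, as distributions,

$$\mathcal F(B_kw)=A_k(0)\,\psi_\eta.$$

If $A_k(0)=0$, then $B_kw=0$, so $B_k$ vanishes on $\Sigma$. For each $u\in\Sigma$, the linear functional $k\mapsto B_k(u)$ thus vanishes on the kernel of $k\mapsto A_k(0)$. It is therefore a multiple of that functional: $B_k(u)=\gamma_\eta(u)A_k(0)$ for all $k$. Equivalently, for each $u\in\Sigma$,

$$\tilde\chi_\eta(y+u)=\gamma_\eta(u)\,\chi_\eta(y)\qquad\text{for almost every }y\in I.\tag{7}$$

*Step 3: The case in which $\Sigma$ has no accumulation point.* Take $u\in\Sigma$. Let $k\in C_c^\infty(\mathbb R)$ equal one near $u$, with support meeting $\Sigma$ only at $u$. The distribution $kw$ is nonzero and supported at $u$, so $\mathcal F(kw)$ is $e^{iu\xi}$ times a nonzero polynomial. It also equals the bounded function $(2\pi)^{-1}\psi*\mathcal Fk$. The polynomial is thus a constant $c_u\ne0$:

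$$\frac1{2\pi}\int\psi(\xi-\zeta)\,\mathcal Fk(\zeta)\,d\zeta=c_ue^{iu\xi}.\tag{8}$$

By dominated convergence, $\psi$ cannot tend to zero. Hence $\psi(\xi)=ce^{i\lambda(\xi)}+o(1)$ as $\xi\to+\infty$, with $c>0$ and $\lambda$ a real power-log sum. The derivative $\lambda'$ is eventually monotone and has a limit $u_\infty\in[-\infty,\infty]$.

Suppose that $u_\infty$ is infinite. Integration by parts shows that $\int_Je^{i\lambda(\xi-\zeta)}d\zeta\to0$ for every bounded interval $J$. Approximating $\mathcal Fk$ in $L^1$ by step functions, the left side of (8) tends to zero, which is impossible.

So $u_\infty$ is finite, and $e^{-i\lambda(\xi)}\psi(\xi-\zeta)\to ce^{-iu_\infty\zeta}$ for each $\zeta$. By (8) and Fourier inversion, $|c_u|=c\,|k(u_\infty)|$. The support of $k$ can be made arbitrarily small, so $u=u_\infty$. Thus $\Sigma$ is a single point and, since $\psi(0)=1$, $\psi(\xi)=e^{iu_\infty\xi}$. Both disturbances have mean zero, so $\psi\equiv1$.

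When $\psi\equiv1$, the disturbances have the same law, and by (5) so do $(X_0,G_0)$ and $(X_0,\tilde G_0)$. By Assumption 2.3, $X_0^*$ is obtained by applying $M$ to the conditional law of $X_0$ given $G_0$. The two structures therefore have the same law of $(Y_0,X_0,X_0^*)$.

*Step 4: The case in which $\Sigma$ has an accumulation point $u_0$.* Fix $k_0\in C_c^\infty(I)$ with integral one. The numbers $A_{k_0}(0)$ and $B_{k_0}(u_0)$ are continuous in $\eta$ and equal one at $\eta=0$. They are thus nonzero for $|\eta|<\eta_0$, for some $\eta_0>0$. By Step 2,

$$B_k(u)A_{k_0}(0)=B_{k_0}(u)A_k(0)\qquad\text{for all }u\in\Sigma,\ k\in C_c^\infty(I).\tag{9}$$

Both sides are smooth in $u$, so their derivatives agree at $u_0$. Now use $B_k'=-B_{k'}$, and apply (9) to $k'$ at $u_0$. This gives

$$-A_{k'}(0)=\beta(\eta)A_k(0),\qquad\beta(\eta)=B_{k_0}'(u_0)/B_{k_0}(u_0).$$

In other words, $\partial_y\chi_\eta=\beta(\eta)\chi_\eta$ as distributions on $I$. Hence $\chi_\eta(y)$ is almost everywhere a multiple of $e^{\beta(\eta)y}$.

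The function $\beta$ is continuous and $\beta(0)=0$. Integrating against $k_0$ shows that the multiple is nonzero, continuous in $\eta$, and equal to one at $\eta=0$. By continuity in $\eta$, one null set serves for all $|\eta|<\eta_0$. So $G_1$ is affine given $G_0$.

This holds for both $t=\Delta s$ and $t=-\Delta s$. By stationarity and Lemma A.1 below, $(G(s),G(s+\Delta s))$ is exceptional. In particular, $I$ is the real line or a half-line.

We transfer the conclusion to the second structure. For $h\in C_c^\infty(I)$, $Lh$ vanishes outside $I+\Sigma$. By approximation, so does $\tilde p=Lp$, almost everywhere. Countably many of the sets $I+u$, $u\in\Sigma$, cover $I+\Sigma$, and any two of them overlap. By (7), $\tilde\chi_\eta(y)$ is then a single multiple of $e^{\beta(\eta)y}$ almost everywhere on $\tilde I$. As above, after reducing $\eta_0$ if necessary, $\tilde G_1$ is affine given $\tilde G_0$, *with the same function $\beta$*. Lemma A.1 shows that the second pair is exceptional too.

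For an exceptional pair, direct calculation gives

$$\beta(\eta)=\frac{i\rho\eta}{1-i(1-\rho)\sigma\eta},$$

with $\sigma=0$ in the normal case. So the signals are both normal, or both gamma with the same scale $\sigma$. Both have mean $E\,Y_0$.

*Conclusion.* Either the two structures have the same law of $(Y_0,X_0,X_0^*)$, or both are exceptional with the same mean and the same $\sigma$. This proves the first claim. In the second case, equal disturbance variances give equal signal variances, and hence $p=\tilde p$. Since $\mathcal Fp$ has no zero, (5) gives $\psi\equiv1$, and the last paragraph of Step 3 applies. ∎

### Proof of Corollary 2.1

Exchange $X$ and $Y$ in the preceding proof, with $G=X^*$ and with $V$ as the disturbance. Centering was used only to recover $X^*$ from $G$, so it is not needed. ∎

### Proof of Theorem 2.2

We use a classical fact about polynomial expansions (compare Eagleson, 1964). Let $A$ and $B$ have orthonormal polynomials $P_n$ and $R_n$. Suppose that $E[A^n\mid B]$ and $E[B^n\mid A]$ are polynomials of degree at most $n$, for every $n$. Then $E[P_n(A)R_m(B)]=0$ for $n\ne m$, as one sees by conditioning on the variable whose polynomial has the higher degree.

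Let $G_0$ and $W_0$ be independent and either both normal, or both shifted gamma with the same scale. The fact applies to $G_0$ and $G_0+W_0$, because the conditional law of $G_0$ given the sum is normal or a shifted and rescaled beta. Write $P_n$ and $\tilde P_n$ for their orthonormal polynomials, which are complete. Then

$$E[\tilde P_n(G_0+W_0)\mid G_0]=s_nP_n(G_0),\qquad0<|s_n|\le1,\quad|s_1|<1.\tag{10}$$

Here $s_n\neq0$ because $E[(G_0+W_0)^n\mid G_0]$ has degree exactly $n$.

*Part (i).* Suppose that two structures generate the same law of $(X,Y)$ but different laws of $(Y_0,X_0,X_0^*)$. Label them as in the proof of Theorem 2.1. We show that neither satisfies the hypothesis of (i).

We are in the case of Step 4. The function $\psi=\mathcal F\tilde p/\mathcal Fp$ is bounded and not identically one. It is therefore the characteristic function of a nondegenerate centered variable $W_0$, which is normal, or gamma with scale $\sigma$. By (5), $(X_0,\tilde G_0)$ is distributed as $(X_0,G_0+W_0)$ with $W_0$ independent of $(X_0,G_0)$.

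Now that $I$ is known to be unbounded, the derivation of (4) in Step 4 applies to both structures at every lag $t\ne0$, with a common $\beta$. The correlation at lag $t$ is the slope $-i\beta'(0)$ of the conditional mean, so $\tilde\rho(t)=\rho(t)$. Write $C$ with a subscript for the covariance function of a field. Equating the two expressions for $C_Y$ gives

$$C_U-\operatorname{Var}(W_0)\,\rho=C_{\tilde U}.$$

Thus $U$ mimics $\rho$, and the first structure violates the hypothesis.

All moments of the signals are finite. By (4), $E[G(s+t)^n\mid G(s)=y]$ is a polynomial of degree at most $n$, with coefficient $\rho(t)^n$ on $y^n$. The same holds at lag $-t$. Hence $E[P_n(G(s))P_m(G(s+t))]=\rho(t)^n1\{n=m\}$, and likewise for the second structure.

Let $a_n=E[a(X_0)P_n(G_0)]$. By (10), the corresponding coefficient in the second structure is $s_na_n$. By Assumption 2.2(ii), $V_a$ is uncorrelated with every square integrable function of the field $X^*$, and similarly for $\tilde V_a$. The covariance function of $a(X)$ is therefore

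$$C_{V_a}+\sum_{n\ge1}a_n^2\rho^n=C_{\tilde V_a}+\sum_{n\ge1}s_n^2a_n^2\rho^n.\tag{11}$$

Powers of $\rho$ are positive semidefinite, so $C_{\tilde V_a}-(1-s_1^2)a_1^2\rho$ is positive semidefinite. Thus $\tilde V_a$ mimics $\rho$ whenever $a(X_0)$ is correlated with $\tilde G_0$. The second structure also violates the hypothesis.

*Part (ii).* Take $W$, $\tilde U$ and $(X^*,X)$ independent. Set $\tilde G=G+W$ and $\tilde X^*(s)=E[X(s)\mid\tilde G(s)]$, so that $Y=\tilde G+\tilde U$.

In the Gaussian case, $G(s)$ is an increasing affine function of $\tilde G(s)$ plus a variable independent of the whole field $\tilde G$. This holds because the covariances of $G$ and $W$ are proportional.

In the second case, $\tilde G+E\,G(s)$ is the squared norm of a vector of $2k$ independent, identically distributed Gaussian fields. Rotating that vector by the same orthogonal matrix at all sites changes neither its law nor $\tilde G$. Its direction at $s$ is therefore uniform and independent of the field $\tilde G$. So $G(s)$ equals $\tilde G(s)+E\,G(s)$ times a beta variable that is independent of the field $\tilde G$.

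In both cases, $G(s)$ is independent of the field $\tilde G$ given $\tilde G(s)$. Given the fields $(G,W)$, the law of $X(s)$ depends only on $G(s)$. Hence $X(s)$ is independent of the field $\tilde G$ given $\tilde G(s)$.

The two representations also show that $\tilde X^*(s)=E[g^{-1}(G(s))\mid\tilde G(s)]$ is a strictly increasing function of $\tilde G(s)$. Let $\tilde g$ be its inverse. The new structure satisfies Assumptions 2.1 to 2.3 and 2.5 to 2.7.

For Assumption 2.4, let $f(\tilde G_0)$ be square integrable with $E[f(\tilde G_0)\mid X_0]=0$. Injectivity in the original structure gives $E[f(\tilde G_0)\mid G_0]=0$, and (10) gives $f=0$.

The two structures generate the same fields $(X,Y)$. They have different values of $\operatorname{Var}(Y(s)\mid X^*(s))$. ∎

### Proof of Theorem 3.1

Define finite signed measures by

$$\mu_n(a)=E[a(X(s))H_n(Z(s))],\qquad\nu_n(b)=E[b(Y(s))H_n(Z(s))].$$

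The measures $\mu_0$ and $\nu_0$ are observed. By Assumption 3.3, every $\nu_n$ is nonzero, and $\mu_1,\mu_n$ are linearly independent for $n\ge2$. By Assumption 3.1, $\tilde r=\kappa\circ r$ for an increasing homeomorphism $\kappa$ of $[0,1]$.

*Step 1: Pairs.* For bounded $a,b$ and $u\neq0$, Assumption 3.2(i) and Mehler's formula give

$$E[a(X(u))b(Y(0))]=F(r(\|u\|)),\qquad F(x)=\sum_{n\ge0}\frac{x^n}{n!}\mu_n(a)\nu_n(b).$$

The series converges for $|x|<1$. Hence $F(x)=\tilde F(\kappa(x))$ on $[0,1)$.

Choose $a,b$ with $\tilde F'(0)\ne0$. Inverting $\tilde F$ near zero shows that $\kappa$ agrees, to the right of zero, with a convergent series $\sum_{n\ge1}\kappa_nx^n$. By symmetry the same is true of $\kappa^{-1}$, so $\kappa_1>0$. In Steps 2 and 3, $\kappa$ denotes this series.

*Step 2: Triples.* For bounded $a,b_1,b_2$, Assumption 3.2(i) gives

$$E[a(X(u))b_1(Y(0))b_2(Y(t))]=E[Ka(Z(u))\,D_t(Z(0),Z(t))],$$

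where

$$D_t(z_1,z_2)=E\big[b_1(g(\tau(z_1),U(0)))\,b_2(g(\tau(z_2),U(t)))\big].$$

The functions $D_t$ are uniformly bounded. By Assumption 3.2(iii), they converge pointwise to $Qb_1(z_1)Qb_2(z_2)$ as $\|t\|\to\infty$.

Let $\varphi(z;x,y,v)$ be the centered normal density of $(z_0,z_1,z_2)$ with unit variances and correlations $x$, $y$, $v$ for the pairs $(0,1)$, $(0,2)$, $(1,2)$. The expectation above equals $\Phi_t(r(\|u\|),r(\|u-t\|))$, where

$$\Phi_t(x,y)=\int Ka(z_0)\,D_t(z_1,z_2)\,\varphi\big(z;x,y,r(\|t\|)\big)\,dz.$$

For complex $x,y,v$ in a small fixed disc around zero, $\varphi$ is holomorphic in these arguments and bounded by a constant times $e^{-\|z\|^2/4}$. So for all large $\|t\|$, both $\Phi_t(x,y)$ and $\tilde\Phi_t(\kappa(x),\kappa(y))$ are holomorphic on a bidisc that does not depend on $t$.

Since $d\ge2$, the pair $(\|u\|,\|u-t\|)$ covers a neighborhood of $(\|t\|,\|t\|)$ as $u$ varies. Since $r$ is continuous and strictly decreasing to zero, for large $\|t\|$ the two functions agree on a nonempty open subset of $\mathbb R^2$ inside the bidisc. They therefore agree on the whole bidisc.

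We can now let $\|t\|\to\infty$ with $(x,y)$ held fixed. This is why no mixing rate is needed. By dominated convergence, $\Phi(x,y)=\tilde\Phi(\kappa(x),\kappa(y))$, where

$$\Phi(x,y)=\int Ka(z_0)\,Qb_1(z_1)\,Qb_2(z_2)\,\varphi(z;x,y,0)\,dz.$$

The identities $\partial_x\varphi=\partial_{z_0}\partial_{z_1}\varphi$ and $\partial_y\varphi=\partial_{z_0}\partial_{z_2}\varphi$ give the Taylor coefficients of $\Phi$. As $a,b_1,b_2$ are arbitrary, we obtain an identity of formal power series:

$$\sum_{j,k\ge0}\frac{x^jy^k}{j!\,k!}\,\mu_{j+k}\otimes\nu_j\otimes\nu_k=\sum_{j,k\ge0}\frac{\kappa(x)^j\kappa(y)^k}{j!\,k!}\,\tilde\mu_{j+k}\otimes\tilde\nu_j\otimes\tilde\nu_k.\tag{12}$$

*Step 3: Solving (12).* The coefficient of $x$ gives $\mu_1\otimes\nu_1=\kappa_1\tilde\mu_1\otimes\tilde\nu_1$. So there is $c\ne0$ for which the following holds with $n=1$:

$$\tilde\mu_j=c^j\mu_j\ \text{ and }\ \tilde\nu_j=(c\kappa_1)^{-j}\nu_j\quad(1\le j\le n),\qquad\kappa_j=0\quad(2\le j\le n).\tag{13}$$

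Assume (13) for some $n$. Then $\kappa(x)^j=\kappa_1^jx^j+O(x^{n+j})$ for $j\ge1$. The coefficient of $x^ny$ in (12) gives

$$\mu_{n+1}\otimes\nu_n\otimes\nu_1=c^{-(n+1)}\tilde\mu_{n+1}\otimes\nu_n\otimes\nu_1,$$

so $\tilde\mu_{n+1}=c^{n+1}\mu_{n+1}$. The coefficient of $x^{n+1}$ then gives

$$\mu_{n+1}\otimes\frac{\nu_{n+1}-(c\kappa_1)^{n+1}\tilde\nu_{n+1}}{(n+1)!}=\frac{\kappa_{n+1}}{\kappa_1}\,\mu_1\otimes\nu_1.$$

Both sides vanish because $\mu_1$ and $\mu_{n+1}$ are linearly independent. By induction, (13) holds for every $n$.

*Step 4: The correlation function.* Exchange the structures if necessary so that $\kappa_1\ge1$. By (13), $\tilde F(x)=F(x/\kappa_1)$ on $[0,1)$. Returning to the homeomorphism $\kappa$, Step 1 gives $F(x)=F(\kappa(x)/\kappa_1)$ on $[0,1)$. Since $\kappa$ is continuous and increasing, $F$ has the same total variation on $[0,x]$ as on $[0,\kappa(x)/\kappa_1]$.

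Choose $a,b$ for which $F$ is not constant. As $F$ is analytic, its variation on $[0,x]$ is finite and strictly increasing in $x<1$. Thus $\kappa(x)=\kappa_1x$. Letting $x\to1$ gives $\kappa_1=1$, so $\tilde r=r$.

Changing the sign of $\tilde Z$ replaces $c$ by $-c$, and exchanging the structures replaces it by $1/c$. We may thus take $0<c\le1$. The numbers $\mu_n(a)/n!$ and $\nu_n(b)/n!$ are the Hermite coefficients of $Ka$ and $Qb$, so (13) is (3).

If $c=1$, the conditional laws of $X(s)$ and of $Y(s)$ given the Gaussian variable agree. These two variables are conditionally independent, and $\tau(z)$ is the value of $M$ at the first conditional law. The laws of $(Y(s),X(s),X^*(s))$ therefore agree.

*Step 5: Conditions (i) to (iii).* Suppose that $c<1$.

Under (i), take $a(x)=x$. Then

$$\operatorname{Var}X^*(s)=\sum_{n\ge1}\frac{\mu_n(a)^2}{n!},\qquad\operatorname{Var}\tilde X^*(s)=\sum_{n\ge1}\frac{c^{2n}\mu_n(a)^2}{n!}.$$

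The first is positive by Assumption 3.3, so the second is strictly smaller. This is a contradiction.

For (ii), note that $T_c$ maps bounded functions to real analytic ones. If $X^*(s)$ has an atom, each $Qb=T_c\tilde Qb$ is constant on a set of positive measure, and hence constant. This contradicts $\nu_1\ne0$. If $\tilde X^*(s)$ has an atom, the same argument applied to $\tilde Ka=T_cKa$ contradicts $\tilde\mu_1\ne0$.

For (iii), argue as in (11). The covariance function of $a(X)-\tilde Ka(\tilde Z)$ exceeds that of $a(X)-Ka(Z)$ by

$$\sum_{n\ge1}(1-c^{2n})\,\mu_n(a)^2\,r^n/n!.$$

The former field thus mimics $r$ whenever $\tilde\mu_1(a)\ne0$. In the same way, $b(Y)-Qb(Z)$ mimics $r$ whenever $\nu_1(b)\ne0$. Neither structure satisfies (iii). ∎

### Proof of Theorem 4.1

Fix $\omega\in\mathbb R^4$. By Assumption 4.1(ii) and $h_n\to0$, $E\hat\phi(\omega)\to\phi_{\theta_0}(\omega)$. The variance of $\hat\phi(\omega)$ is an average of bounded covariances. Those between pairs more than $R$ apart are uniformly small for large $R$, by (iii). The others form a vanishing fraction of the total, by (i). Dominated convergence gives $E\|\hat\phi-\phi_{\theta_0}\|^2\to0$. Consequently,

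$$\|\phi_{\hat\theta}-\phi_{\theta_0}\|\le2\|\hat\phi-\phi_{\theta_0}\|+\min_{\theta\in\Theta_n}\|\phi_\theta-\phi_{\theta_0}\|\to0\quad\text{in probability.}$$

For $\epsilon>0$, the set of $\theta$ with $\pi(\theta)$ at distance at least $\epsilon$ from $\pi(\theta_0)$ is compact. On it, $\|\phi_\theta-\phi_{\theta_0}\|$ is continuous and, by Theorem 2.1, positive. It is thus bounded away from zero, and $\hat\theta$ lies in that set with vanishing probability. ∎

### The exceptional laws

The following lemma is closely related to the classification of reversible compound autoregressions by Darolles, Gourieroux and Jasiak (2006). We give a proof because we assume neither reversibility nor moments beyond the second. The tail estimate follows a method from Bryc (1995).

**Lemma A.1.** *Let $G_0$ and $G_1$ have the same absolutely continuous law, a finite variance, and a correlation $\rho$ with $0<|\rho|<1$. If each is affine given the other, then $(G_0,G_1)$ is exceptional.*

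*Proof.* Standardize both variables. If $G_1$ has $n$ finite moments, so does almost every conditional law. Evaluating (4) at two values of $y$ then shows that $\alpha$ and $\beta$ are $n$ times differentiable. The conditional cumulants up to order $n$ are therefore affine in $y$. In particular, for $\{i,j\}=\{0,1\}$,

$$E[G_j\mid G_i]=\rho G_i,\qquad\operatorname{Var}(G_j\mid G_i)=1-\rho^2+v_iG_i.\tag{14}$$

We first show that all moments are finite. Let $N(x)=P(|G_0|>x)$ and $\epsilon=\min(|\rho|/2,1-|\rho|)$. Suppose that $|G_0|>2x/|\rho|$.

- If $|G_1|\le x$, then $|G_1-\rho G_0|\ge\epsilon|G_0|$.
- Otherwise both variables exceed $x$ in absolute value, and $|G_j-\rho G_i|\ge\epsilon|G_i|$, where $|G_i|$ is the smaller absolute value.

In either case, $|G_i|>x$ and $|G_j-\rho G_i|\ge\epsilon|G_i|$ for one ordering of the indices. Chebyshev's inequality given $G_i$, together with (14), yields $N(2x/|\rho|)\le CN(x)/x$ for $x\ge1$ and some constant $C$. Iterating shows that $N$ decays faster than every power.

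We can now work with formal power series in $z=i\eta$. Let $\Lambda(z)$ be the cumulant series of $G_0$, and let $m=\Lambda'=z+\cdots$. Let $\bar\alpha(z)$ and $\bar\beta(z)=\rho z+\cdots$ be the Taylor series of $\alpha$ and $\beta$.

We compute $E[G_0^ne^{zG_1}]/E[e^{zG_1}]$ for $n=1,2$ in two ways. One is to condition on $G_0$ and use (4). The other is to condition on $G_1$ and use (14). This gives

$$m\circ\bar\beta=\rho m,\qquad m'\circ\bar\beta=\rho^2m'+1-\rho^2+v_1m.\tag{15}$$

Since $m$ is invertible under composition, we can write $m'=\mathcal V\circ m$. Then (15) implies

$$\mathcal V(\rho x)=\rho^2\mathcal V(x)+1-\rho^2+v_1x.$$

As $\rho^n\ne\rho^2$ for $n\ge3$, we have $\mathcal V(x)=1+bx+cx^2$, with $b=v_1/(\rho-\rho^2)$.

The equation $m'=1+bm+cm^2$ with $m(0)=0$ has an analytic solution. So $G_0$ has a moment generating function near zero, and it generates a natural exponential family with a variance function of degree at most two. By Morris (1982), such a family is, up to an affine map, normal, gamma, Poisson, binomial, negative binomial or generalized hyperbolic secant. The three discrete families are excluded by absolute continuity.

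The hyperbolic secant family has support $\mathbb R$. Suppose that the support is $\mathbb R$. The variances in (14) are nonnegative, so $v_0=v_1=0$ and $b=0$. Then $m(z)=z+cz^3/3+\cdots$, and (15) gives

$$\bar\beta(z)=\rho z+c(\rho-\rho^3)z^3/3+\cdots.$$

Let $k_n(y)$ be the $n$th cumulant of $G_1$ given $G_0=y$. Then $k_2$ is constant, $k_4$ is affine, and $k_3$ is affine with slope $2c(\rho-\rho^3)$. The Cauchy–Schwarz inequality gives $k_3^2\le k_2(k_4+2k_2^2)$. Letting $|y|\to\infty$ forces $c=0$, so $G_0$ is normal.

Thus $G_0$ is normal or an affine function of a gamma variable. In the latter case $\rho>0$, because $E[G_1\mid G_0]=\rho G_0$ must stay in the supporting half-line.

Finally, the marginal law and $\rho$ determine $\bar\beta=m^{-1}\circ(\rho m)$ and $\bar\alpha=\Lambda-\Lambda\circ\bar\beta$. They therefore determine all joint moments, and hence the joint law, whose moment generating function is finite near zero. The normal or Kibble pair with this marginal law and correlation is affine in both directions. It must then have the same law as $(G_0,G_1)$. ∎
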